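\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{How to Price Fresh Data When the Age Cost Is Private}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source with a convex operational cost sells data updates, over a finite period, to a destination whose cost $f$ is increasing and convex in the age of information (AoI). Zhang, Arafa, Huang and Poor showed that if the source knows $f$, then quantity-based pricing is optimal among all schemes that price an update by its time and its index. We study the case in which the source has only a prior on $f$. If $f$ is known up to a scalar factor, quantity-based pricing remains exactly optimal, even among randomized mechanisms. If the shape of $f$ is private too, its worst-case loss factor is exactly $1+\ln H$, where $H$ bounds the ratio between the positive complete-information profits of any two types. Purely time-dependent pricing approaches this factor. Our main result removes the dependence on $H$ when the benchmark is the best deterministic subadditive tariff, a class that contains all time-dependent prices with or without volume discounts. If $f(0)=0$ and $f(T)\le\rho f(T/2)$ for every type, where $T$ is the length of the period, then the worst-case factor is $\ln\min\{H,\rho\}+O(1)$. Subadditivity cannot be dropped: for every $\rho>2$, general time-and-quantity pricing can gain a factor $(\ln H)^{1-o(1)}$.
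\end{abstract}

\section{Introduction}

\subsection{Motivation}
A seller of real-time data can charge for how many updates a customer takes and for when it takes them. Zhang, Arafa, Huang and Poor \cite{ZAHP19} found that the second instrument is redundant. In their fresh data market, a price list that only counts updates earns as much as any scheme that depends on both time and quantity \cite[Theorem 3]{ZAHP19}.

That price list collects the destination's entire reduction in AoI cost, so the source must know the cost function exactly. A provider rarely knows how much a customer suffers from stale data, or at what age the suffering becomes serious. Incomplete information is left as future work in \cite{ZAHP19}, and it raises the following question.

\begin{question}
Is quantity-based pricing still optimal when the AoI cost is the destination's private information?
\end{question}

\subsection{Solution Approach and Contributions}
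For a given number of updates, all destinations prefer equal spacing. They differ in how much they lose from unequal spacing. The source may therefore sell badly timed updates cheaply in order to tell them apart. This possibility is hard to bound, since a type is now a function and a product is a schedule of arbitrary length.

\begin{question}
How much can the source gain by pricing time, and which features of the market determine the gain?
\end{question}

Our answers involve the \emph{spread} $H$ of the positive complete-information profits across types, and a bound $\rho$ on the \emph{doubling ratio} $f(T)/f(T/2)$. They concern one destination with an increasing convex AoI cost, normalized by $f(0)=0$, and a prior with finite mean. Each holds for every increasing convex operational cost.

\begin{itemize}
\item \emph{Private Scale.} If $f$ is known up to a factor, an explicit quantity-based scheme is optimal among all randomized mechanisms (Theorem \ref{T1}). The theorem of \cite{ZAHP19} is the case of a one-point prior.
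\item \emph{Private Shape.} No mechanism earns more than $1+\ln H$ times the optimal quantity-based profit. Time-dependent pricing comes arbitrarily close to this factor (Theorem \ref{T2}).
\item \emph{Subadditive Tariffs.} Against deterministic tariffs under which splitting an order never saves money, the worst-case factor lies between $\ln\min\{H,\rho\}-9$ and $\ln\min\{H,\rho\}+37$ (Theorem \ref{T3}). For fixed $\rho$ it is bounded over all priors.
\item \emph{General Time-and-Quantity Pricing.} Without subadditivity, a gain of order $\ln H/(\ln\ln H)^6$ is possible for every fixed $\rho>2$ (Theorem \ref{T4}). For $\rho=2$ there is no gain.
\end{itemize}

Section \ref{Rel} reviews earlier work and Section \ref{Mod} sets up the model. Sections \ref{Time} and \ref{Quant} treat time-dependent and quantity-based pricing. Section \ref{Prop} proves the worst-case comparisons, Section \ref{Num} evaluates two examples, and Section \ref{Con} concludes.

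\section{Related Work}\label{Rel}
The closest works are \cite{ZAHP19} and its journal version \cite{ZAHP21}. The latter allows non-convex AoI costs, subscriptions and discounting, and still assumes that the source knows the AoI cost. In \cite{WD,ZAWB} the private information is the sampling cost of those who supply the data. He \emph{et al.} \cite{HZMH} consider users with different valuations who time a purchase, and Kaswan \emph{et al.} \cite{Kas} study subscriptions in gossip networks. We know of no earlier worst-case comparison of the schemes of \cite{ZAHP19} under a private AoI cost function.

We borrow several tools from the theory of screening. Theorem \ref{T1} combines the equal-spacing property of \cite{ZAHP19} with the envelope argument of \cite{MR,Mye} and the unit-by-unit pricing of \cite{Wil}. The upper bound in Theorem \ref{T2} is the standard equal-revenue estimate, and the new part is that timing alone makes it tight. A badly timed update is a damaged good in the sense of Deneckere and McAfee \cite{DM}.

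For multi-item sales, Briest \emph{et al.} \cite{BCKW} and Hart and Nisan \cite{HN} showed that lotteries can outperform simple pricing by an unbounded factor. Theorem \ref{T4} uses their device of giving one product to each of a sequence of rapidly growing types. Psomas \emph{et al.} \cite{PSW} bound revenue by selecting one representative type per scale, as we do for Theorem \ref{T3}. Chawla \emph{et al.} \cite{CTT} showed that allowing repeated purchases reduces the gap to the logarithm of the number of items. Subadditivity is the deterministic form of their condition. Their bound does not apply here, because the update times form a continuum and updates are costly to produce.

\section{System Model}\label{Mod}

\subsection{System Overview}
\subsubsection{Updates and Costs}
We use the model of \cite{ZAHP19} and rescale time so that $T=1$. A schedule $S$ is a finite multiset of update times in $[0,1]$. Its $K=|S|$ updates cut the period into intervals of lengths $x_1,\dots,x_{K+1}$. The AoI $\Delta_t(S)$ is the time elapsed since the last update, or since time $0$ if there has been none. We write $S\cup S'$ for the merged schedule.

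The operational cost $C(K)$ is strictly increasing and convex, with $C(0)=0$. Let $c_k=C(k)-C(k-1)$ and $c=C(1)$, so that $C(K)\ge Kc$.

The destination's \emph{type} is its AoI cost $f$, which is continuous, strictly increasing and convex on $[0,1]$. Additive constants affect no decision, so we take $f(0)=0$. With $F(x)=\int_0^xf$, the value of a schedule is
\begin{equation}
v_f(S)=F(1)-\int_0^1f(\Delta_t(S))\,dt=F(1)-\sum_{k=1}^{K+1}F(x_k).
\end{equation}
This expression is linear in $f$. For any nondecreasing $f$, convex or not, adding updates cannot decrease it. Define
\[
V_K(f)=F(1)-(K+1)F\Big(\frac1{K+1}\Big),\qquad \delta_k(f)=V_k(f)-V_{k-1}(f),\qquad \mu(f)=V_1(f),
\]
and $W(f)=\max_{K\ge0}\,[V_K(f)-C(K)]$. Thus $\mu$ is the value of one update at the midpoint, and $W$ is the optimal complete-information profit found in \cite{ZAHP19}.

\subsubsection{Private Information}
The source knows only a prior on $f$, with $\E F(1)<\infty$. The prior has \emph{spread at most $H$} if there is $w>0$ such that $W(f)\in\{0\}\cup[w,Hw]$ for all its types. It has \emph{doubling ratio at most $\rho$} if $f(1)\le\rho f(1/2)$ for all its types. Convexity forces $\rho\ge2$, and the cost $\Delta^\kappa$ has doubling ratio $2^\kappa$. Setting $H=\infty$ or $\rho=\infty$ removes the corresponding restriction.

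\subsection{Stackelberg Game}
In Stage I the source posts a tariff $P(S)\ge0$ with $P(\emptyset)=0$. In Stage II type $f$ chooses a schedule $S_f$ that maximizes its utility $v_f(S)-P(S)$. The source earns the expectation of $\pi(f)=P(S_f)-C(|S_f|)$. We consider tariffs that admit a measurable choice of best responses, and ties are resolved in the source's favor. The supremum of the expected profit is denoted by
\begin{itemize}
\item $\Pi_{tq}$ for time-and-quantity pricing, where the $k$th update costs $p(t,k)\ge0$ if it is taken at time $t$;
\item $\Pi_t$ and $\Pi_q$ for the special cases $p(t)$ and $p_q(k)$;
\item $\Pi_s$ for \emph{subadditive} tariffs, which satisfy $P(S\cup S')\le P(S)+P(S')$;
\item $\Pi^*$ for all mechanisms. A mechanism assigns to each type a lottery over schedules and an expected payment, so that each type weakly prefers its own assignment to any other and to not participating.
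\end{itemize}

Merging schedules can only raise the index of an update. Hence $p(t,k)$ is subadditive whenever it is nonincreasing in $k$. We have $\Pi_t\le\Pi_s\le\Pi^*$ and $\Pi_q\le\Pi_{tq}\le\Pi^*$.

For a fixed $C$, let $R_t(H,\rho)$ be the supremum of $\Pi_t/\Pi_q$ over priors with spread at most $H$, doubling ratio at most $\rho$, and $\Pi_q>0$. Define $R_s$, $R_{tq}$ and $R^*$ in the same way.

\section{Time-Dependent Pricing Scheme}\label{Time}
Under complete information $\Pi_t\le\Pi_q$ \cite[Proposition 5]{ZAHP19}. In this section we reverse this inequality. We first estimate the value of the number and the timing of updates, and then design a price that separates types.

\subsection{Destination's Update Policy in Stage II}

\begin{lemma}\label{L1}
For every type $f$:
\begin{enumerate}
\item[(a)] $v_f(S)\le V_{|S|}$, with equality for equal spacing. The increments $\delta_k$ are positive and nonincreasing, and they sum to $F(1)$.
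\item[(b)] $\delta_k\le 2\mu/(k(k+1))$. Hence $F(1)\le2\mu$, and $V_K\le 2K\mu/3$ for $K\ge2$.
\item[(c)] If $\mu\le3c/2$, then $v_f(S)\le C(|S|)$ whenever $|S|\ge2$, and $W=(\mu-c)_+$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The first claim is Jensen's inequality for $F$, as in \cite[Lemma 2]{ZAHP19}. Let $a(x)=F(x)/x=\int_0^1f(xu)\,du$, so that $V_K=a(1)-a(1/(K+1))$. The function $a$ increases strictly from $a(0)=0$, and $x\mapsto xF(1/x)$ is convex. This gives (a).

Since $f$ is convex, so is $a$. Its slope over $[1/(k+1),1/k]$ is at most its slope over $[1/2,1]$, which is $2\mu$. This bounds $\delta_k$, and summing gives $V_K\le2K\mu/(K+1)$. This proves (b), and (c) follows from $C(K)\ge Kc$.
\end{IEEEproof}

For a single-update schedule $S$, call $\ell_f(S)=\mu(f)-v_f(S)$ its \emph{timing loss}. Let $e(u)=f(1/2+u)-f(1/2)$.

\begin{lemma}\label{L2}
If the update is at distance $s$ from the midpoint, then
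\begin{equation}\label{loss}
s^2f(1/2)\le\ell_f(S)\le8s^2\mu .
\end{equation}
Moreover $\int_0^{1/2}e\le\mu$. If $f(1)\le\rho f(1/2)$, then $f(1/2)\ge2\mu/\rho$ and $f(1)\le2\rho\mu$.
\end{lemma}
\begin{IEEEproof}
We have $\ell_f(S)=\int_0^s[f(1/2+u)-f(1/2-u)]\,du$, and this equals $\mu$ at $s=1/2$. By convexity the integrand lies between $e(u)$ and $2e(u)$, and $e(u)\ge2uf(1/2)$. This gives the lower bound and $\int_0^{1/2}e\le\mu$. Convexity also gives $e(2su)\le2s\,e(u)$, so $\int_0^se\le4s^2\int_0^{1/2}e$, and the upper bound follows. The last two claims follow from $\mu\le f(1)/2$ and $f(1/2)\le F(1)\le2\mu$.
\end{IEEEproof}

\subsection{Source's Time-Dependent Pricing in Stage I}
In the next construction, each AoI cost bends upward shortly after age $1/2$. It bends earlier for types with larger $W$, so these types pay more to be served close to the midpoint.

\begin{proposition}\label{P1}
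Let $10\le\rho<\infty$ and $1\le H\le\rho$. Then
\[
R_t(H,\rho)\ge1+\ln H-86\sqrt{H/\rho}.
\]
\end{proposition}
\begin{IEEEproof}
\emph{The prior.} Put $\alpha=20c/\rho$, $\beta=4c$ and $\zeta=\frac14\sqrt{H/\rho}$. For $w>0$ let $b=\sqrt{Hw/(\beta\zeta)}$. Take $w$ so small that
\[
Hw\le c/4,\qquad b\le1/8,\qquad 4\alpha b^2<c/6 .
\]
Let $m(x)=Hw(x/b)^4$. For $0\le u\le b$,
\begin{equation}\label{mprime}
\frac{m'(u)}\beta=\frac{4\zeta u^3}{b^2}\le u,\qquad \frac{m'(u)^2}{2\beta}=\frac{8\zeta\,m(u)^{3/2}}{\sqrt{Hw}} .
\end{equation}
Draw $Z\in[w,Hw]$ with $\Pr(Z\ge s)=w/s$ on this interval. Let $u\in(0,b]$ be the unique solution of
\[
Z=m(u)+m'(u)^2/(2\beta).
\]
Put $t_0=1/2+2b$ and $a_u=t_0-u-m'(u)/\beta\in[1/2,3/4]$. The type is
\[
f_u(t)=\alpha t+\beta(t-a_u)_++\gamma_u(t-3/4)_+ ,
\]
where $\gamma_u$ is determined by
\[
\mu(f_u)=\frac\alpha4+\frac{\beta(1-a_u)^2}2+\frac{\gamma_u}{32}=c+Z .
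\]
The first two summands are each at most $c/2$, so $\gamma_u>0$. Comparing term by term gives $f_u(1)\le8\mu(f_u)\le10c=\rho f_u(1/2)$. By Lemma \ref{L1}(c), $W(f_u)=Z$. The prior therefore has the required spread and doubling ratio.

\emph{Quantity-based pricing.} By Lemma \ref{L1}(c), only a type that buys exactly one update can be profitable. It yields $s=p_q(1)-c$, and it buys only if $Z\ge s$. Hence $\Pi_q\le w$. Equality holds with $p_q(1)=c+w$ and prohibitive later prices.

\emph{Time-dependent pricing.} Set
\[
p(t)=c+m(t_0-t)-\alpha(t-1/2)^2\quad\text{for } t\in[1/2,t_0],
\]
and $p(t)=2c$ elsewhere. All prices exceed $5c/6$, and $\mu(f_u)\le5c/4$. By Lemma \ref{L1}(b), two or more updates give negative utility. So does one update at price $2c$. An update at $t=t_0-x\in[1/2,t_0]$ has timing loss $\alpha(t-1/2)^2+\frac\beta2(t-a_u)_+^2$, so its utility is
\[
Z-m(x)-\frac\beta2\Big(u+\frac{m'(u)}\beta-x\Big)_+^2 .
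\]
This function of $x$ is concave, and both it and its derivative vanish at $x=u$. Thus one update at $t_0-u$ is a best response. By \eqref{mprime}, the resulting profit is at least
\[
m(u)-4\alpha b^2\ge Z-\frac{8\zeta Z^{3/2}}{\sqrt{Hw}}-4\alpha b^2 .
\]
Finally, $\E Z=w(1+\ln H)$, $\E Z^{3/2}\le3w^{3/2}\sqrt H$, and $4\alpha b^2=80w\sqrt{H/\rho}$. Taking expectations proves the claim.
\end{IEEEproof}

The tie with not buying is harmless, since an arbitrarily small uniform price cut makes every choice strict.

\section{Quantity-Based Pricing Scheme}\label{Quant}

\subsection{Destination's Update Policy in Stage II}
By Lemma \ref{L1}(a), a destination facing prices $p_q(k)$ spaces its updates equally and maximizes $\sum_{k\le K}[\delta_k(f)-p_q(k)]$ over $K$. Its response to cost-plus prices gives a guarantee for every prior.

\begin{lemma}\label{L3}
For all $s>0$ we have $s\Pr(W\ge s)\le\Pi_q$. Consequently, for $0<a\le b$,
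\begin{equation}\label{tail}
\E\big[\min\{W,b\}\one\{W\ge a\}\big]\le\big(1+\ln(b/a)\big)\Pi_q .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Set $p_q(1)=c+s$ and $p_q(k)=c_k$ for $k\ge2$. The destination buys exactly when $W\ge s$, and the source then earns $s$. The left side of \eqref{tail} equals $a\Pr(W\ge a)+\int_a^b\Pr(W\ge s)\,ds$, so \eqref{tail} follows.
\end{IEEEproof}

\subsection{Source's Quantity-Based Pricing in Stage I}
Suppose that $f=\theta g$, where the shape $g$ is known and the scale $\theta>0$ is private. In this subsection $V_k$ and $\delta_k$ refer to $g$, and $G=\int_0^1g$. Let $r_k$ be the smallest maximizer of
\begin{equation}\label{unit}
(r\delta_k-c_k)\Pr(\theta\ge r)\qquad\text{over } r\ge c_k/\delta_k .
\end{equation}
It exists because this function is nonnegative, upper semicontinuous, and tends to $0$ when $\E\theta<\infty$.

\begin{theorem}[Private Scale]\label{T1}
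Let $f=\theta g$, where $\theta$ has any distribution with finite mean. The prices $p_q(k)=r_k\delta_k$ are optimal among all mechanisms, and
\begin{equation}\label{opt}
\Pi_q=\Pi^*=\sum_{k\ge1}(r_k\delta_k-c_k)\Pr(\theta\ge r_k).
\end{equation}
\end{theorem}
\begin{IEEEproof}
\emph{Achievability.} Write $D(r)=\Pr(\theta\ge r)$ and $\lambda_k=c_k/\delta_k$. The sequence $\lambda_k$ is nondecreasing and unbounded. Suppose that $r_{k+1}<r_k$. Since $r_k$ is the smallest maximizer,
\[
(r_k-\lambda_k)D(r_k)>(r_{k+1}-\lambda_k)D(r_{k+1}).
\]
As $D(r_k)\le D(r_{k+1})$, this remains true with $\lambda_{k+1}$ in place of $\lambda_k$, which contradicts the choice of $r_{k+1}$. Hence $r_k$ is nondecreasing and unbounded. The $k$th update adds $\delta_k(\theta-r_k)$ to the utility, so type $\theta$ buys exactly the updates with $r_k\le\theta$. This earns the sum in \eqref{opt}.

\emph{Converse.} Let a mechanism give type $\theta$ a random schedule $S$ with $\E v_g(S)=z(\theta)$, at expected payment $P(\theta)$. The function
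\[
U(r)=\max\Big\{0,\ \sup_\theta\,[rz(\theta)-P(\theta)]\Big\},\qquad r\ge0,
\]
is convex with slopes in $[0,G]$. At each type it equals that type's utility and has subgradient $z(\theta)$. Extend $z$ to the remaining $r$ as the right derivative of $U$. Then $z$ is nondecreasing, and $U(0)\ge0$ gives
\[
P(\theta)\le\theta z(\theta)-\int_0^\theta z(r)\,dr .
\]
The piecewise linear interpolation of the points $(V_K,C(K))$ has slopes $\lambda_k$, so it is increasing and convex. Put $y_k(r)=\min\{1,(z(r)-V_{k-1})_+/\delta_k\}$, so that $z=\sum_k\delta_ky_k$. Lemma \ref{L1}(a) and Jensen's inequality show that the expected cost of serving $\theta$ is at least $\sum_kc_ky_k(\theta)$. The profit from $\theta$ is therefore at most
\[
\sum_{k\ge1}\Big[(\theta\delta_k-c_k)y_k(\theta)-\delta_k\int_0^\theta y_k(r)\,dr\Big].
\]
Only finitely many terms are nonzero, because $z(\theta)<G$.

Now write $y_k=\int_0^1\one\{y_k>a\}\,da$. Each set $\{y_k>a\}$ is empty or is a half-line with some endpoint $r$. With the indicator of that half-line in place of $y_k$, the $k$th bracket is at most $(r\delta_k-c_k)_+\one\{\theta\ge r\}$. Its expectation is at most the maximum of \eqref{unit}. Integrating over $a$ and summing over $k$ completes the proof.
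\end{IEEEproof}

For a one-point prior, \eqref{opt} becomes $\sum_k(\theta\delta_k-c_k)_+=W(f)$, which recovers \cite[Theorem 3]{ZAHP19}. The proof uses only Lemma \ref{L1}(a), so it also covers continuous, strictly increasing shapes $g$ that are not convex.

\section{Properties}\label{Prop}
We now let the shape of $f$ be private as well, and compare quantity-based pricing with each of the other classes.

\subsection{Comparison With All Mechanisms}

\begin{theorem}[Private Shape]\label{T2}
For every $C$ and every $1\le H<\infty$,
\[
R_t(H,\infty)=R_{tq}(H,\infty)=R^*(H,\infty)=1+\ln H .
\]
\end{theorem}
\begin{IEEEproof}
No type pays more than its expected value, so $\Pi^*\le\E W$. By \eqref{tail} with $a=w$ and $b=Hw$, this is at most $(1+\ln H)\Pi_q$. For the lower bound, let $\rho\to\infty$ in Proposition \ref{P1}.
\end{IEEEproof}

\subsection{Comparison With Subadditive Tariffs}
Proposition \ref{P1} needs $\rho$ to grow in proportion to $H$. Our main result shows that no subadditive tariff escapes this limitation.

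\begin{theorem}[Subadditive Tariffs]\label{T3}
For every $C$ and every prior with doubling ratio at most $\rho$,
\begin{equation}\label{main}
\Pi_s\le(\ln\rho+37)\,\Pi_q .
\end{equation}
Moreover, for all $1\le H\le\infty$ and $2\le\rho<\infty$,
\[
\ln\min\{H,\rho\}-9\le R_t(H,\rho)\le R_s(H,\rho)\le\min\{\ln H+1,\ \ln\rho+37\}.
\]
\end{theorem}

Fix such a prior and a subadditive tariff $P$. Put $\mu_0=3c/2$. Call a type \emph{low} if $\mu(f)\le\mu_0$ and $\pi(f)>0$, and \emph{high} if $\mu(f)>\mu_0$. No other type is profitable. Bounding the two groups independently would give too large a coefficient of $\ln\rho$. We use instead a trade-off between them: screening the low types requires cheap updates far from the ends of the period, and high types can buy those updates too.

By Lemma \ref{L1}(c), a low type buys exactly one update, and
\begin{equation}\label{low}
c<P(S_f)\le v_f(S_f)\le\mu(f)\le\mu_0 .
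\end{equation}
If low types exist, let $y_0\in(0,1/2]$ be the supremum, over these types, of the distance from their update to the nearer end of the period.

\begin{lemma}\label{L4}
If low types exist, they contribute at most $(1+\ln(24\rho y_0))\,\Pi_q$ to the expected profit.
\end{lemma}
\begin{IEEEproof}
Suppose first that $y_0\le1/4$. For a low type, \eqref{low} gives
\[
c<v_f(S_f)\le F(1)-F(1-y_0)\le y_0\rho f(1/2).
\]
By \eqref{loss}, $W=\mu-c\ge\ell_f(S_f)\ge f(1/2)/16\ge c/(16\rho y_0)$. Also $\pi\le W\le c/2$. By \eqref{tail}, the contribution is at most $(1+\ln(8\rho y_0))\Pi_q$.

Suppose next that $y_0>1/4$. For a low type put $\tau(f)=\pi(f)+\ell_f(S_f)>0$. Its utility is $W(f)-\tau(f)$, so $\tau(f)\le W(f)$. For two low types $f,\tilde f$ and an update at distance $s$ from the midpoint, Lemma \ref{L2} gives
\[
\ell_f\le12cs^2\le6\rho\,\ell_{\tilde f}.
\]
Since $f$ weakly prefers $S_f$ to $S_{\tilde f}$,
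\[
\tau(f)\le\pi(\tilde f)+\ell_f(S_{\tilde f})\le6\rho\,\tau(\tilde f).
\]
Hence $\tau_0=\inf\tau$ is positive, and each low type has $W\ge\tau_0$ and $\pi\le\min\{W,6\rho\tau_0\}$. By \eqref{tail}, the contribution is at most $(1+\ln(6\rho))\Pi_q$. Since $6\rho<24\rho y_0$, this proves the claim.
\end{IEEEproof}

For the high types, we control all valuations by two functions of the schedule alone. Let $Y(S)=\min\{1/2,\,1-\max_kx_k\}$ and $\varphi(y)=\min\{1/(2y),2\rho\}$, and define
\[
\Psi(S)=\int_0^{Y(S)}\varphi(y)\,dy,\qquad \Lambda(S)=4\Big(1-\sum_kx_k^2\Big)\in[0,4].
\]
Adding updates cannot decrease $\Lambda$.

\begin{lemma}\label{L5}
For every type $f$ and all schedules $S,Q,U$,
\[
v_f(S)-v_f(Q\cup U)\le\mu(f)\big[(\Psi(S)-\Psi(Q))_++\Lambda(U\cup S)-\Lambda(U)\big].
\]
\end{lemma}
\begin{IEEEproof}
Write $f=f_1+f_2$, where $f_1=\min\{f,f(1/2)\}$ and $f_2=(f-f(1/2))_+$. Both parts are nondecreasing.

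Let $d$ be the left derivative of $f$ at $1/2$. Then $e(u)\ge du$, so $d\le8\mu$ by Lemma \ref{L2}. Thus $8\mu t-f_1(t)$ is nondecreasing, and its valuation cannot fall when updates are added. The valuation of the cost $8\mu t$ is $\mu\Lambda$. Therefore
\[
v_{f_1}(S)-v_{f_1}(Q\cup U)\le v_{f_1}(U\cup S)-v_{f_1}(U)\le\mu[\Lambda(U\cup S)-\Lambda(U)].
\]

The function $f_2$ is convex and vanishes on $[0,1/2]$. At most one interval is longer than $1/2$, so $v_{f_2}(S)=\int_0^{Y(S)}f_2(1-y)\,dy$. Jensen's inequality on $[1-2y,1]$ and Lemma \ref{L2} give $2yf_2(1-y)\le\int_0^1f_2\le\mu$. Also $f_2\le f(1)\le2\rho\mu$. Hence $f_2(1-y)\le\mu\varphi(y)$, and
\[
v_{f_2}(S)-v_{f_2}(Q\cup U)\le v_{f_2}(S)-v_{f_2}(Q)\le\mu(\Psi(S)-\Psi(Q))_+ .
\]
Adding the two bounds proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{L6}
Let $Q_0$ be any schedule with $P(Q_0)\le\mu_0$, and let $J=\int_{Y(Q_0)}^{1/2}\varphi$. The high types contribute at most $(2J+32.4)\,\Pi_q$ to the expected payment.
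\end{lemma}
\begin{IEEEproof}
By monotone convergence it suffices to treat the high types with $\mu\le\bar s$, for an arbitrary finite $\bar s$. Let $\mathcal B(s)$ be the set of types with $\mu_0<\mu\le\min\{s,\bar s\}$. Define
\[
q(s)=\sup\big(\{0\}\cup\{P(S_f):f\in\mathcal B(s)\}\big),\qquad
\psi(s)=\sup\big(\{\Psi(Q_0)\}\cup\{\Psi(S_f):f\in\mathcal B(s)\}\big).
\]
Both functions are nondecreasing, and the total increase of $\psi$ is at most $J$. We have $q(s)=0$ for $s\le\mu_0$, and $q(s)\le2\min\{s,\bar s\}$ by Lemma \ref{L1}(b). In particular $I=\int_{\mu_0}^\infty q(s)s^{-2}\,ds$ is finite.

\emph{Step 1: one deviation.} Let $f\in\mathcal B(s)$ and let $U$ be any schedule. Choose $Q$ among $Q_0$ and the schedules bought by types in $\mathcal B(s/2)$, with $\Psi(Q)$ arbitrarily close to $\psi(s/2)$. By subadditivity, $P(Q\cup U)\le\mu_0+q(s/2)+P(U)$. Type $f$ weakly prefers $S_f$ to $Q\cup U$, so Lemma \ref{L5} yields
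\begin{equation}\label{dev}
P(S_f)\le\mu_0+q(s/2)+P(U)+s\big[\psi(s)-\psi(s/2)+\Lambda(U\cup S_f)-\Lambda(U)\big].
\end{equation}
This inequality also holds, trivially, with $\emptyset$ in place of $S_f$.

\emph{Step 2: a chain of deviations.} Fix $u\in[1,9)$ and $\epsilon>0$, and put $s_n=9^nu\mu_0$ for $n\ge0$. Let $S^n$ be a schedule bought by a type in $\mathcal B(s_n)$ with $P(S^n)\ge q(s_n)-\epsilon$. If $\mathcal B(s_n)$ is empty, let $S^n=\emptyset$.

Apply \eqref{dev} to $S^n$ with $s=s_n$ and $U=\bigcup_{j<n}S^j$, for which $P(U)\le\sum_{j<n}q(s_j)$. Divide by $s_n$ and sum over $n$. The $\Lambda$ terms telescope to at most $4$, and $\sum_{n>j}1/s_n=1/(8s_j)$. Letting $\epsilon\to0$ gives
\[
\frac78\sum_{n\ge0}\frac{q(s_n)}{s_n}\le4+\sum_{n\ge0}\Big[\frac{\mu_0+q(s_n/2)}{s_n}+\psi(s_n)-\psi(s_n/2)\Big].
\]
Integrate against $du/u$ over $[1,9)$. Each sum becomes an integral against $ds/s$ over $[\mu_0,\infty)$. Since $\int[\psi(s)-\psi(s/2)]\,ds/s\le J\ln2$, we obtain
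\[
\tfrac78I\le4\ln9+1+\tfrac12I+J\ln2 .
\]
Thus $I\le\frac83(1+4\ln9+J\ln2)\le26.2+2J$.

\emph{Step 3: the expectation.} Since $W\ge\mu-c$, Lemma \ref{L3} gives, for $r\ge\mu_0$,
\[
\Pr(\mu\ge r)\le\frac{\Pi_q}{r-c}=\Pi_q\int_r^\infty\frac{ds}{(s-c)^2}.
\]
Apply this to each nonempty half-line $\{q>a\}$ and integrate over $a>0$. Using $q(s)\le2s$, we get
\[
\E q(\mu)\le\Pi_q\int_{\mu_0}^\infty\frac{q(s)\,ds}{(s-c)^2}
\le\Pi_q\Big[I+\int_{\mu_0}^\infty2s\Big(\frac1{(s-c)^2}-\frac1{s^2}\Big)ds\Big]
=\Pi_q\,[I+4+2\ln3].
\]
Each type under consideration pays at most $q(\mu(f))$, and $4+2\ln3<6.2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T3}]
If there is no low type, apply Lemma \ref{L6} with $Q_0=\emptyset$. Then $2J=1+\ln(2\rho)$, and the profit is at most $(\ln\rho+35)\Pi_q$.

Otherwise let $Q_0$ be the schedule of a low type with $Y(Q_0)\ge y_0/2$. By \eqref{low} it costs at most $\mu_0$, and $2J\le\ln(1/y_0)$. By Lemmas \ref{L4} and \ref{L6}, the profit is at most
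\[
\big[1+\ln(24\rho y_0)+\ln(1/y_0)+32.4\big]\Pi_q\le(\ln\rho+37)\Pi_q .
\]
This proves \eqref{main}. The bound $1+\ln H$ comes from Theorem \ref{T2}.

The lower bound is negative when $\rho<43^2$. For $\rho\ge43^2$, apply Proposition \ref{P1} with spread $H'=\min\{H,\rho/43^2\}$. It gives $R_t(H,\rho)\ge\ln H'-1\ge\ln\min\{H,\rho\}-9$.
\end{IEEEproof}

\subsection{Comparison With General Time-and-Quantity Pricing}
If $\rho=2$, every type is linear, and Theorem \ref{T1} gives $R^*(H,2)=1$. Any larger $\rho$ restores almost the whole order of growth in Theorem \ref{T2}. In particular, \eqref{main} fails without subadditivity.

\begin{theorem}[Nearly Linear Costs]\label{T4}
There is an absolute constant $a>0$ such that, for every $C$, every $\rho>2$ and every $16\le H<\infty$,
\[
R_{tq}(H,\rho)\ge a\min\{1,\rho-2\}\,\frac{\ln H}{(\ln\ln H)^6}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\epsilon=\min\{1,\rho-2\}$. Let $n\ge1$ be the largest integer for which $N=2^n$ satisfies $2^{N+2}\le H$. Put $h=1/(24n^2+46n)$.

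\emph{Step 1: schedules and shapes.} We use the classical Prouhet--Tarry--Escott pair $A_0=\{0,4,7,11\}$ and $A_1=\{1,2,9,10\}$. Both sets have sum $22$, sum of squares $186$ and sum of cubes $1738$. For $\sigma\in\{0,1\}^n$ let $L_\sigma=\bigcup_{i=1}^n(12i+A_{\sigma_i})$. The $4n$ numbers $hl$, $l\in L_\sigma$, sum to $1$. Let $S^\sigma$ be a schedule with these interval lengths. The sums of their squares and of their cubes do not depend on $\sigma$.

Fix a smooth function $\chi$ supported in $(-1/2,1/2)$, with $\chi(0)>0$ and $|\chi'''|\le1$. Let $g_\sigma$ be the derivative of
\[
\frac{x^2}2+\frac{\epsilon x^3}6-\epsilon h^3\sum_{l\in L_\sigma}\chi(x/h-l).
\]
The bumps have disjoint supports inside $(0,1/2)$. Hence $g_\sigma''\ge0$, $g_\sigma(0)=0$ and $g_\sigma'(0)=1$, so $g_\sigma$ is a valid AoI cost. Also
\[
g_\sigma(1)=1+\epsilon/2\le\rho\,g_\sigma(1/2),\qquad \mu(g_\sigma)=\tfrac14+\tfrac\epsilon8,\qquad \int_0^1g_\sigma\le1 .
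\]
For $\sigma'\ne\sigma$,
\begin{equation}\label{gap}
v_{g_\sigma}(S^\sigma)-v_{g_\sigma}(S^{\sigma'})=\epsilon h^3\chi(0)\,|L_\sigma\setminus L_{\sigma'}|\ge\gamma,
\qquad\text{where }\gamma=4\epsilon h^3\chi(0).
\end{equation}
In particular $v_{g_\sigma}(S^\sigma)\ge\gamma$.

\emph{Step 2: the prior.} Relabel the pairs $(g_\sigma,S^\sigma)$ as $(g_i,S^i)$, $i=1,\dots,N$. Type $i$ is $f_i=2^i\theta g_i$, and the probability that the index is at least $i$ is $2^{1-i}$. Choose
\[
\theta\ge\max\{4c,\ 4C(4nN)/(N\gamma)\}.
\]
Then $\theta/4\le W(f_i)\le2^N\theta$, so the spread is at most $H$.

\emph{Step 3: the prices.} We use the update counter to record which schedule is being bought. Let $P_0=0$ and $P_i=2^{i-1}\theta\gamma$ for $i\ge1$. Choose $\eta>0$ with $4nN\eta<\min\{h,\gamma/3\}$, and call the times in $[0,4nN\eta]$ \emph{early}. Split the indices $1,\dots,4nN$ into $N$ consecutive blocks of length $4n$.
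\begin{itemize}
\item If $k$ is the first index of block $i$, set $p(k\eta,k)=P_i-P_{i-1}$.
\item If $k$ is the $(j+1)$st index of block $i$, with $j\ge1$, set $p(t,k)=0$ both at $t=k\eta$ and at the $j$th update time of $S^i$.
\item Give every other pair $(t,k)$ the price $2^{N+1}\theta$, which no type will pay.
\end{itemize}
Only finitely many schedules avoid the last price, so best responses exist. For a total of $P_i$, the destination can obtain $S^i$ together with some early updates. Conversely, suppose that a schedule avoids the last price and its final index lies in block $j$. It costs $P_j$. The first update of block $j$ is early, hence so are all preceding updates. The schedule thus consists of early updates and a subset of $S^j$.

Adding early updates to $S^j$ raises $v_{g_i}$ by at most $4nN\eta\,g_i(1)<\gamma/2$. By \eqref{gap}, type $i$ gets utility less than $2^i\theta\,(v_{g_i}(S^i)-\gamma/2)$ if it stops in a block $j<i$ or buys nothing. It gets at least this much by paying $P_i$ for $S^i$. So type $i$ pays at least $P_i$, and
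\[
\Pi_{tq}\ge\sum_{i=1}^N2^{-i}P_i-C(4nN)\ge N\theta\gamma/4 .
\]

\emph{Step 4: quantity-based pricing.} Let $P_q(K)$ be the total price of $K$ updates, and let type $i$ buy $K_i$ of them. Put $M_i=\max_{j\le i}K_j$ and $M_0=0$. If $M_i>M_{i-1}$, then type $i$ weakly prefers $M_i$ updates to $M_{i-1}$. Hence, in all cases, Lemma \ref{L1}(b) gives
\[
P_q(M_i)-P_q(M_{i-1})\le\mu(f_i)\sum_{M_{i-1}<k\le M_i}\frac2{k(k+1)} .
\]
Type $i$ pays at most $P_q(M_i)$, and $2^{1-i}\mu(f_i)\le\theta$. The expected payment is therefore at most
\[
\sum_{i=1}^N2^{1-i}[P_q(M_i)-P_q(M_{i-1})]\le2\theta .
\]
Thus $\Pi_{tq}/\Pi_q\ge N\gamma/8$. The theorem follows from $N\ge\frac14\log_2H$, $h\ge1/(70n^2)$ and $n\le2\ln\ln H$.
\end{IEEEproof}

\section{Numerical Results}\label{Num}
The following values are computed directly from the formulas above.

For a private scale, we take $T=30$ and $C(K)=6K^3$, which are within the experimental setting of \cite{ZAHP19}. Let $f(\Delta)=\theta\Delta$ with $\theta$ uniform on $(0,2]$. Then $\delta_k=450/(k(k+1))$, and the first three marginal costs are $6$, $42$ and $114$. Theorem \ref{T1} prices the first update at $228$ and the second at $96$, and no type buys a third. The expected profit is $109.52+19.44=128.96$, and no mechanism earns more.

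For a private shape, take $H=100$ and $\rho=10^6$. On the prior of Proposition \ref{P1}, time-dependent pricing earns at least $4.74$ times as much as any quantity-based scheme. By Theorem \ref{T2}, no mechanism gains more than a factor $5.61$ at this spread.

\section{Conclusions}\label{Con}
Quantity-based pricing stays optimal when only the scale of the AoI cost is private. When the shape is private too, its worst-case loss factor is exactly $1+\ln H$ against all mechanisms, and $\ln\min\{H,\rho\}+O(1)$ against deterministic subadditive tariffs.

These are worst-case statements. The prior in Proposition \ref{P1} consists of types whose value for one update is close to its cost. The additive constants in Theorem \ref{T3} are not optimized, and the exact factor for small $\rho>2$ remains open. For general time-and-quantity pricing with fixed $\rho>2$, our bounds differ by a factor of order $(\ln\ln H)^6$. Markets in which several destinations share the same updates are not covered.

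\end{document}
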